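\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\begin{document}

\title{Sparsified Asynchronous Federated Learning Beyond Exponential Contacts: Optimal Rates and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile asynchronous federated learning (AFL), devices reach the server only during short contacts. Yan et al.\ bounded the resulting convergence error for exponential inter-contact times and bounded gradients. This paper removes the gradient bound, reduces the mobility penalty from quadratic to linear, and determines the optimal rate for a class of inter-contact laws that includes power laws with infinite mean. The rate is an explicit function of the truncated means of these laws. An asynchronous algorithm attains it, and no randomized algorithm does better, even with unlimited uploads and advance knowledge of all contacts. For $N$ devices with tail exponent $a<1$, put $\beta=1-N(1-a)$. The optimal median squared gradient norm after $R$ rounds is of order $R^{-\beta/(1+\beta)}$ if $\beta>0$, $1/\log^2R$ if $\beta=0$, and $1/(\sqrt N\log R)$ if $\beta<0$. Within the class, a finite mean already gives the centralized rate $1/\sqrt{NR}$.
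\end{abstract}

\section{Introduction}

Vehicles, drones and handheld devices can train a common model through a mobile edge server (MES). They do so without a permanent link. A device uploads part of an update when it passes the MES, and then works alone until the next encounter. The progress of training therefore depends on the law of these encounters.

Yan et al.~\cite{yan} analyzed this setting for local stochastic gradient descent (SGD) with top-$k$ sparsification and error memory. Assuming exponential contact and inter-contact times and a bound $G^2$ on the second moment of the stochastic gradients, their Theorem~2 bounds the expected squared gradient norm by a constant times
\begin{equation}
\frac{L\Delta+\sigma^2/N}{\sqrt R}+\frac{G^2}{NR}\sum_{n}\frac{\Theta_n}{\gamma_n^2}.\label{old}
\end{equation}
Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the noise variance. The number $\Theta_n$ bounds the second moment of the staleness of device $n$, and $\gamma_n$ is the contraction factor of its sparsifier.

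The exponential law is a serious restriction. Measured inter-contact times follow power laws over a wide range of time scales, often with exponent below one \cite{chaintreau,karagiannis}. For such laws the \emph{average staleness} is proportional to the training horizon, so bounds in terms of staleness moments do not tend to zero. It is then unclear whether training converges, and how fast it can. Our contributions are as follows.

\begin{itemize}
\item We prove a convergence bound for every contact schedule, with no assumption on gradient size or data similarity (Theorem~1). For exponential contacts it makes the mobility penalty in (\ref{old}) linear (Corollary~1). The training process differs from that of \cite{yan}: the MES stores the gradient of each device and adapts its step size to the schedule.
\item We give matching upper and lower bounds for inter-contact laws with non-increasing hazard rate and at least polynomial decay (Theorem~2). For power laws they reveal a phase transition from polynomial to logarithmic convergence (Corollary~2).
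\item In the logarithmic phase, we also determine the optimal dependence on the number of devices (Theorem~3).
\end{itemize}

Section II discusses earlier work and Section III sets up the model. Section IV contains the main bounds, Section V treats large populations, and Section VI concludes. Proofs are in the appendices.

\section{Related Work}
\subsection{Learning with Intermittent Connections}
The closest work is \cite{yan}, whose analysis is of the kind developed in \cite{basu}. Ref.~\cite{asynflc} studies biased compression together with bounded delays. Refs.~\cite{xiang1,xiang2} allow non-stationary availability. For participation that is independent across rounds, DASHA-PP \cite{dasha} reduces the cost of absences and compression by a factor $\sqrt N$. We use its estimator in Section~V. To our knowledge, optimal nonconvex rates for renewal contacts with infinite mean have not been obtained before.

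\subsection{Heavy-Tailed Contacts}
Ref.~\cite{chaintreau} reports power-law inter-contact times and studies their effect on packet forwarding. Ref.~\cite{karagiannis} finds an exponential cutoff at long times. Our exponent $\beta$ is familiar as the dimension of an intersection of stable regenerative sets \cite{hawkes}, and a related population threshold occurs for epidemics with heavy-tailed recovery \cite{fontes}. The monotone coupling of renewal processes that we use goes back to \cite{brown}.

\subsection{Asynchronous Optimization}
Averaging stored gradients is a standard response to heterogeneous data \cite{mifa,ringleader}. Ref.~\cite{mim} measures convex convergence in epochs during which every worker reports twice. Ref.~\cite{wu} limits the sum of the step sizes over the largest delay. Our step size rule averages that constraint over devices. Ref.~\cite{tyurin} characterizes optimal time by an implicit recursion for arbitrary computation speeds and free communication.

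Our lower bounds follow the hidden-chain method of \cite{carmon,arjevani}. Assigning links to workers cyclically appears in \cite{gruntkowska}, and spreading each link over all components is the idea of \cite{peng}.

\section{System Model}
\subsection{System Overview}
There are $N\ge2$ devices. Device $n$ has a loss $F_n:\mathbb R^s\to\mathbb R$, and $F=\frac1N\sum_nF_n$. All parties know the initial model $\bs w^{(0)}=\bs0$. In each round $r=1,\dots,R$, every device may first evaluate one stochastic gradient at a point of its choice. Devices in contact then upload, the MES updates its state, and those devices receive a reply. As in \cite{yan}, replies are unrestricted. An \emph{algorithm} is any randomized procedure of this form. It outputs a point $\bs z$.

\subsection{Mobility Model}
The contact rounds of device $n$ form a renewal process started at round $0$, with gaps distributed as $t_n\in\{1,2,\dots\}$. Each contact after round $0$ has a budget of $k_n\in\{0,\dots,s\}$ vector entries, with an arbitrary law such that $\alpha_n=\E k_n/s>0$. All gaps and budgets are independent. Together they form the \emph{schedule}, which is independent of the gradient noise. The \emph{volume} of a device in a set of rounds is the sum of its budgets there, divided by $s$. Define
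\[
Q_n(r)=\Pr(t_n>r),\qquad m_n(r)=\E\min\{t_n,r\},\qquad M(r)=\prod_nm_n(r).
\]
Both $m_n(r)$ and $r/m_n(r)$ are non-decreasing. The time scale of a complete upload is
\[
h=\min\{r\in\mathbb N,\ r\ge1:\ \alpha_nr\ge3m_n(r)\text{ for all }n\}.
\]

In \cite{yan}, a round lasts $\delta$ seconds and inter-contact times are exponential with mean $\lambda_n$. The hazard rate $\Pr(t_n=r\mid t_n\ge r)$ is then $p_n=1-e^{-\delta/\lambda_n}$ for $r\ge2$ and at least $p_n$ for $r=1$. We call this the \emph{exponential model}.

\subsection{The AFL Training Process}
\noindent\textbf{Algorithm 1} has one integer parameter $b\ge1$.

\subsubsection{On the Mobile Devices}
Each device runs consecutive jobs, the first starting at round $0$. A job started at round $x$ averages $b$ stochastic gradients at $\bs w^{(x)}$, computed in rounds $x+1,\dots,x+b$. From round $x+b$ on, each contact with budget $k$ sends the $k$ largest unsent entries of this average. The job finishes when all $s$ entries have been sent. In that same round the device receives the current model and starts its next job.

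\subsubsection{On the MES}
Let $\kappa_n^{(r)}$ be the starting round of the last job that device $n$ has finished by round $r$, or $0$ if there is none. The average staleness is $\theta^{(r)}=\frac1N\sum_n(r-\kappa_n^{(r)})$. Let $r_{\rm st}$ be the first round by which every device has finished a job. For $r<r_{\rm st}$, the model is unchanged and $\phi^{(r)}=0$. For $r\ge r_{\rm st}$, let $\bs g^{(r)}$ be the mean of the latest complete vectors of the $N$ devices, and set
\begin{equation}
\phi^{(r)}=1+\frac1N\sum_n\phi^{(\kappa_n^{(r)})},\qquad \mu_r=\phi^{(r)}-\phi^{(r-1)},\qquad \bs w^{(r)}=\bs w^{(r-1)}-\frac{\mu_r}{4L}\bs g^{(r)}.\label{clock}
\end{equation}
Since $\kappa_n^{(r)}<r$ is non-decreasing in $r$, induction gives $0\le\mu_r\le1$. The output is $\bs w^{(r-1)}$ with probability $\mu_r/\phi^{(R)}$, or $\bs w^{(0)}$ if $\phi^{(R)}=0$.

\subsection{Sparsification Model}
An entry costs $\bar u=u+\log_2s$ bits, of which $u$ represent its value. Like \cite{yan}, our upper bounds neglect the rounding of values. Our main lower bounds allow uploads of unlimited size. To isolate the cost of sparsification, we also consider \emph{bit-limited} algorithms, which send an arbitrary string of $\lfloor\bar uk\rfloor$ bits at a contact with budget $k$.

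\section{Convergence Analysis}
An \emph{instance} consists of losses and stochastic gradients that satisfy the following two assumptions.

\noindent\emph{Assumption 1:} Each $\nabla F_n$ is $L$-Lipschitz, and $F(\bs0)-\inf F\le\Delta$.

\noindent\emph{Assumption 2:} Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

The number $\phi^{(R)}$ counts the effective gradient steps. To estimate it, call an interval of rounds $(x,y]$ \emph{good for device $n$} if that device has volume at least $1$ in $[x+b,y]$. Call it \emph{good} if this holds for all devices. Let $J_b$ be the largest number of disjoint good intervals in $(0,R]$.

\noindent\textbf{Lemma 1.} \emph{For every schedule and every $x>0$,}
\[
\phi^{(R)}\ge\frac{J_b}2,\qquad \phi^{(R)}\ge\frac1x\,\#\{r\in[r_{\rm st},R]:\theta^{(r)}\le x\}.
\]
\emph{Proof:} See Appendix \ref{aL1}. \hfill$\square$

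\noindent\textbf{Theorem 1.} \emph{For every instance and every fixed schedule, Algorithm 1 satisfies}
\begin{equation}
\E\|\nabla F(\bs z)\|^2\le\frac{8L\Delta}{\max\{1,\phi^{(R)}\}}+\frac{2\sigma^2}{Nb}.\label{path}
\end{equation}
\emph{Proof:} See Appendix \ref{aT1}. \hfill$\square$

For random schedules we add one assumption. It holds for the exponential model and for the power laws below, with or without an exponential cutoff.

\noindent\emph{Assumption 3:} Each $t_n$ has a non-increasing hazard rate. There is $\gamma>0$ such that $Q_n(2r)\le(1-\gamma)Q_n(r)$ for all $n$ and all $r\ge h$.

\noindent\textbf{Lemma 2.} \emph{Under Assumption 3, the probability $P_n(x,t)$ that device $n$ has a contact in $(x,x+t]$ satisfies}
\[
P_n(x,t)\le\frac{m_n(t)}{m_n(x)}\ \ (x\ge1),\qquad P_n(x,t)\ge\frac{\gamma\,m_n(t)}{m_n(x+t)}\ \ (x+t\ge h),\qquad P_n(x,t)\ge\frac{m_n(t)}{\E t_n}.
\]
\emph{Its volume $V$ in the $t$ rounds after a contact satisfies $\alpha_n+\E V\le2\alpha_nt/m_n(t)$. If $t\ge h$, then $\Pr(V\ge1)\ge1/10$.}

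\noindent\emph{Proof:} See Appendix \ref{aL2}. \hfill$\square$

\noindent\textbf{Corollary 1.} \emph{Run Algorithm 1 with $b=1+\lfloor\sigma\sqrt{R/(NL\Delta)}\rfloor$. There is an absolute constant $C$ with the following properties.}

\emph{(a) In the exponential model, with $H_n=1/(p_n\alpha_n)$,}
\begin{equation}
\E\|\nabla F(\bs z)\|^2\le C\Big(\sqrt{\frac{L\Delta\sigma^2}{NR}}+\frac{L\Delta}{NR}\sum_nH_n+L\Delta\sum_ne^{-R/(8H_n)}\Big).\label{expo}
\end{equation}

\emph{(b) Under Assumption 3, if $\sigma>0$ and all $\E t_n$ are finite, the median of $\|\nabla F(\bs z)\|^2$ is at most $C\sqrt{L\Delta\sigma^2/(NR)}$ for all large $R$.}

\noindent\emph{Proof:} See Appendix \ref{aC1}. \hfill$\square$

\noindent\textbf{Remark 1.} Comparing with (\ref{old}) requires one correction. Lemma~3 of \cite{yan} takes $\gamma_n=\Pr(k_n\ge1)$. On a vector whose entries have equal magnitudes, top-$k$ retains exactly the fraction $k/s$ of the squared norm, so the valid factor is $\gamma_n=\alpha_n$. When contacts are shorter than inter-contact times, $\Theta_n$ is of order $p_n^{-2}$. The last term of (\ref{old}) is then of order $\frac{G^2}{NR}\sum_nH_n^2$. Apart from an exponentially small start-up term, (\ref{expo}) replaces $G^2H_n^2$ by $L\Delta H_n$.

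For general laws, the decisive quantity is
\begin{equation}
\K(b)=1+\sum_{t\in\{1,2,4,\dots\},\ t\ge b}\ \ \sum_{1\le l\le R/t}\frac{M(t)}{M(lt)}.\label{K}
\end{equation}
Call an interval \emph{covered} if every device has a contact in it. Let $I_b$ be the largest number of disjoint covered intervals of length at least $b$ in $(0,R]$. In Lemma~3 and Theorem~2, the constants $c,C>0$ depend only on $N$ and $\gamma$.

\noindent\textbf{Lemma 3.} \emph{Under Assumption 3, $\K(b)\le3\K(2b)$ and $\E I_b\le C\K(b)$. If $b\ge h$, then $\Pr(J_b+1\le y)\le Cy/\K(b)$ for all $y>0$.}

\noindent\emph{Proof:} See Appendix \ref{aL3}. \hfill$\square$

Let $b^*$ be the least $b\in\{1,2,4,\dots\}$ with $\sigma^2/(Nb)\le L\Delta/\K(b)$.

\noindent\textbf{Theorem 2.} \emph{Let Assumption 3 hold.}

\emph{(a) With $b=\max\{b^*,h\}$, Algorithm 1 satisfies, on every instance and for every $p\in(0,1)$,}
\[
\Pr\Big(\|\nabla F(\bs z)\|^2>\frac{CL\Delta}{p\,\K(b)}\Big)\le p,\qquad \E\|\nabla F(\bs z)\|^2\le\frac{CL\Delta\log(2\K(b))}{\K(b)}.
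\]

\emph{(b) Let $s\ge C\K(b^*)\log(2R)$. For every algorithm, even one with unlimited uploads that knows the schedule in advance, there is an instance on which}
\[
\Pr\Big(\|\nabla F(\bs z)\|^2\ge\frac{cL\Delta}{\K(b^*)}\Big)\ge\frac34.
\]

\emph{(c) Let $s\ge C\bar u\K(h)\log(2\bar uR)$. For bit-limited algorithms, the conclusion of (b) holds with the threshold $cL\Delta/(\bar u\K(h))$.}

\noindent\emph{Proof:} See Appendices \ref{aH} and \ref{aT2}. \hfill$\square$

Let $\mathcal E(R)$ be the infimum over algorithms of the worst-case median of $\|\nabla F(\bs z)\|^2$. As usual for dimension-free rates, we keep the $\alpha_n$ fixed and take $s$ large enough for the lower bounds to apply. Since $\K(b)\to\infty$ for fixed $b$ as $R\to\infty$, we eventually have $b^*\ge h$ whenever $\sigma>0$. Thus
\[
\mathcal E(R)\asymp L\Delta/\K(b^*).
\]
The optimal mean error has the same order up to a factor $\log(2\K(b^*))$.

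We now evaluate this formula for the power laws
\begin{equation}
Q_n(r)=(1+r/\lambda_0)^{-a_n},\qquad\lambda_0\ge1,\quad a_n>0.\label{lomax}
\end{equation}

\noindent\textbf{Corollary 2.} \emph{Assume (\ref{lomax}) with all $a_n\ne1$, and put $\beta=1-\sum_n\max\{1-a_n,0\}$. For $\sigma>0$ and all large $R$,}
\[
\mathcal E(R)\asymp\begin{cases}L\Delta\,\big(\sigma^2/(L\Delta R)\big)^{\beta/(1+\beta)},&\beta>0,\\ L\Delta/\log^2R,&\beta=0,\\ L\Delta/\log R,&\beta<0.\end{cases}
\]
\emph{The implied constants depend only on $N$ and the exponents. Algorithm 1 attains each rate.}

\noindent\emph{Proof:} The tail (\ref{lomax}) is log-convex, so its hazard rate is non-increasing. From $hQ_n(h)\le m_n(h)\le h/3$ we get $h\ge c\lambda_0$, which gives Assumption~3. Summing the tail shows that
\begin{equation}
m_n(r)\asymp r(1+r/\lambda_0)^{-\min\{a_n,1\}},\qquad h\asymp\lambda_0\max_n\alpha_n^{-1/\min\{a_n,1\}}.\label{mh}
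\end{equation}
Hence $M(t)/M(lt)\asymp l^{\beta-1}$ for $t\ge h$. For $h\le b\le R$, the sum (\ref{K}) has order $(R/b)^\beta$, $\log^2(2R/b)$ or $\log(2R/b)$ in the three cases. In the first, $(b^*)^{1+\beta}\asymp\sigma^2R^\beta/(L\Delta)$. In the others, $b^*$ is polylogarithmic in $R$. Apply Theorem~2. \hfill$\square$

\noindent\textbf{Remark 2.} Take a common exponent $a$. For $1<a<5/2$, the second moment of staleness grows as $R^{3-a}$, and Theorem~1 of \cite{yan} gives at best $R^{-(a-1)/3}$ after tuning the learning rate. The optimal rate is $R^{-1/2}$. For $a<1$ that theorem gives no convergence. At $a=3/4$, for example, the optimal rates for $N=2,3,4,5$ are $R^{-1/3}$, $R^{-1/5}$, $1/\log^2R$ and $1/\log R$. The hard instances satisfy the gradient bound of \cite{yan} with $G^2=O(NL\Delta+\sigma^2)$, so such a bound does not prevent the transition.

\noindent\textbf{Remark 3.} Suppose, as in \cite{yan}, that contact and inter-contact times are inversely proportional to the speed $v$. While $\lambda_0\ge1$ and a typical contact carries at least one entry, this means $\lambda_0\propto1/v$ and $\alpha_n\asymp\min\{1,v_0/v\}$ for some $v_0$. Take a common exponent $a$, with $\beta>0$, $\sigma=0$ and $R\ge h$. Parts (a) and (c) of Theorem~2 both give $L\Delta(h/R)^\beta$, up to the factor $\bar u$ and the conventions of Section III-D. By (\ref{mh}), $h$ decreases as $1/v$ until $v_0$. Beyond $v_0$ it stays of constant order if $a>1$, and grows as $v^{1/a-1}$ if $a<1$. In this range, the loss at high speed predicted in \cite{yan} is avoidable for finite means and is polynomial for infinite means.

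\section{Variance-Reduced Training for Many Devices}
The constants in Theorem~2 may be exponential in $N$. For a fixed exponent $a<1$, however, the cases $\beta\ge0$ involve only $N\le1/(1-a)$. All larger populations lie in the logarithmic phase, where we can find the exact order in $N$.

\subsection{Algorithm Design}
By round $r$, no device has been absent for more than $r$ rounds. Windows of geometrically increasing length therefore have contact probabilities bounded below, and the estimator of \cite{dasha} can be run with one step per window.

\noindent\textbf{Algorithm 2.} Put $b=\lceil R^{1/4}\rceil$, $p=a/(10\sqrt N)$, $\eta=a/(50L)$ and $\tau_j=\lceil\sqrt R(1+N^{-1/2})^j\rceil$. Let $J$ be the last index with $\tau_J\le R$. By round $\tau_0$, each device uploads an average $\bs g_n^0$ of $b$ stochastic gradients at $\bs w_0=\bs0$. For $j=1,\dots,J$:
\begin{enumerate}
\item The MES sets $\bs w_j=\bs w_{j-1}-\frac\eta N\sum_n\bs g_n^{j-1}$.
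\item Let $P$ be the conditional probability, given the schedule up to $\tau_{j-1}$, that device $n$ has a contact in the first half of $(\tau_{j-1},\tau_j]$. At its first such contact, the device is selected with probability $p/P$.
\item A selected device receives $\bs w_j$ and $\bs w_{j-1}$. Using $b$ samples at each point, it estimates
\[
\bs x_n^j=\nabla F_n(\bs w_j)-(1-\tfrac p2)\nabla F_n(\bs w_{j-1})-\tfrac p2\bs g_n^{j-1}.
\]
It uploads the estimate $\hat{\bs x}_n^j$ over its next contacts, and both parties set $\bs g_n^j=\bs g_n^{j-1}+\hat{\bs x}_n^j/p$. For other devices, $\bs g_n^j=\bs g_n^{j-1}$.
\end{enumerate}
The output is uniform on $\bs w_0,\dots,\bs w_{J-1}$. If an upload misses the end of its window, the algorithm outputs $\bs0$.

\subsection{Optimality}
\noindent\textbf{Theorem 3.} \emph{Assume (\ref{lomax}) with a common exponent $a<1$, and let $N>1/(1-a)$. There are $c_a,C_a>0$, depending only on $a$, such that for all large $R$ and all $s\ge C_a\log R\,\log(NR)$,}
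\[
\frac{c_aL\Delta}{\sqrt N\log R}\le\mathcal E(R)\le\frac{C_aL\Delta}{\sqrt N\log R}.
\]
\emph{Algorithm 2 attains the upper bound. The lower bound allows exact gradients, unlimited uploads and a known schedule. The threshold on $R$ may depend on all parameters except $s$.}

\noindent\emph{Proof:} See Appendix \ref{aT3}. \hfill$\square$

\section{Conclusions}
We have extended the convergence theory of sparsified AFL from exponential to heavy-tailed contacts and proved matching lower bounds. The optimal rate is set by the number of disjoint intervals in which all devices appear. For power laws this number changes from polynomial to logarithmic at $\sum_n\max\{1-a_n,0\}=1$. We have not determined the optimal dependence on $N$ for general laws, nor removed the factor $\log(2\K)$ from the bound on the mean. Theorem~1 covers correlated mobility, but the explicit rates use independence between devices.

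\appendices
\section{Proof of Lemma 1}\label{aL1}
If $(x,y]$ is good for device $n$, the job in progress at the end of round $x$ finishes in $(x,y]$. Hence two such intervals $(x,y]$ and $(x',y']$ with $y\le x'$ give
\begin{equation}
\kappa_n^{(y')}>x.\label{two}
\end{equation}
Let $y_1<y_2<\cdots$ be the right ends of disjoint good intervals, and put $y_0=0$. Then $\phi^{(y_1)}\ge1$, and (\ref{clock}) and (\ref{two}) give $\phi^{(y_{j+1})}\ge1+\phi^{(y_{j-1})}$. This proves the first bound.

Let $A(r)$ count the rounds in $[r_{\rm st},r]$ with average staleness at most $x$. If $r'$ is the last of them, then
\[
A(r)-A(\kappa_n^{(r)})\le A(r')-A(\kappa_n^{(r')})\le r'-\kappa_n^{(r')}.
\]
Averaging gives $A(r)\le x+\frac1N\sum_nA(\kappa_n^{(r)})$. By induction and (\ref{clock}), $A(r)\le x\phi^{(r)}$.

\section{Proof of Theorem 1}\label{aT1}
If $\phi^{(R)}=0$, use $\|\nabla F(\bs0)\|^2\le2L\Delta$. Otherwise put $f_r=\|\bs g^{(r)}\|$, with $f_r=\mu_r=0$ for $r<r_{\rm st}$, and define
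\[
f_r^*=\max_{i<r}\frac{\sum_{i<j\le r}\mu_jf_j}{\sum_{i<j\le r}\mu_j},\qquad 0/0=0.
\]
We use the one-sided Hardy--Littlewood inequality
\begin{equation}
\sum_r\mu_r(f_r^*)^2\le4\sum_r\mu_rf_r^2.\label{HL}
\end{equation}
To recall its proof, fix $y>0$. Take the last $r$ with $f_r^*>y$ and the shortest interval $(i,r]$ with $\sum\mu_j(f_j-y)>0$. Every $j$ in this interval has $f_j^*>y$. Repeating to the left gives $y\sum_{f_r^*>y}\mu_r\le\sum_{f_r^*>y}\mu_rf_r$. Integration over $y$ and the Cauchy--Schwarz inequality yield (\ref{HL}).

Write $\bs g^{(r)}=\nabla F(\bs w^{(r-1)})+\bs d_r+\bs\xi_r$, where $\bs\xi_r$ is the sampling error. It averages $Nb$ orthogonal errors whose indices are fixed by the schedule, so $\E\|\bs\xi_r\|^2\le\sigma^2/(Nb)$. Smoothness and (\ref{clock}) bound the staleness error by
\[
\|\bs d_r\|\le\frac1{4N}\sum_n\sum_{\kappa_n^{(r)}<j\le r}\mu_jf_j\le\frac{f_r^*}{4N}\sum_n\big(\phi^{(r)}-\phi^{(\kappa_n^{(r)})}\big)=\frac{f_r^*}4.
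\]
For any $\bs w,\bs g$ and $\eta\ge0$, smoothness also gives
\begin{equation}
F(\bs w-\eta\bs g)\le F(\bs w)-\frac\eta2\Big(\|\nabla F(\bs w)\|^2+(1-L\eta)\|\bs g\|^2-\|\bs g-\nabla F(\bs w)\|^2\Big).\label{descent}
\end{equation}
Apply this with $\eta=\mu_r/(4L)$ and sum:
\[
\sum_r\mu_r\|\nabla F(\bs w^{(r-1)})\|^2\le8L\Delta+\sum_r\mu_r\Big(-\frac34f_r^2+\frac18(f_r^*)^2+2\|\bs\xi_r\|^2\Big).
\]
By (\ref{HL}), the terms in $f_r$ and $f_r^*$ have a non-positive sum. Take expectations and divide by $\phi^{(R)}$.

\section{Proof of Lemma 2}\label{aL2}
Drop the index $n$. The \emph{age} of a device is the number of rounds since its last contact. Drive two copies of the process by the same uniform variable and the same budget in each round. Since the hazard rate is non-increasing, the younger copy has a contact whenever the older one does, and never becomes the older. We refer to this as the \emph{monotone coupling}. It shows that the probability $\nu(r)$ of a contact in round $r$ is non-increasing.

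Splitting by the last contact gives $P(x,t)=\sum_{j=1}^t\nu(x+j)Q(t-j)$. Hence
\[
\nu(x+t)m(t)\le P(x,t)\le\nu(x)m(t).
\]
Taking $x=0$ gives $\nu(t)\le1/m(t)$. Letting $t\to\infty$ gives $\nu(x)\ge1/\E t_n$. The age in round $x$ is at most $x$, so for $x\ge h$ we have $P(x,x)\ge\gamma$ by Assumption~3. Thus $\nu(x)\ge\gamma/m(x)$. These three estimates give the bounds on $P$.

Let $U=\sum_{j=1}^t\nu(j)$. Truncate each gap at $t$, and add the gaps up to the first contact after round $t$. The sum lies in $[t,2t]$, so Wald's identity gives $t\le(U+1)m(t)\le2t$. Since $\E V=\alpha U$, this proves the upper bound, and it gives $\E V\ge2$ for $t\ge h$. The renewal property gives $\E V^2\le\E V+2(\E V)^2$. By the Paley--Zygmund inequality, $\Pr(V\ge\E V/2)\ge1/10$.

\section{Proof of Corollary 1}\label{aC1}
(a) If $b>R/4$, the claim follows directly from (\ref{path}), so let $b\le R/4$. The volumes of device $n$ in successive rounds dominate an i.i.d.\ sequence in $[0,1]$ with mean $1/H_n$. Extend this sequence to non-positive rounds. By Wald's identity, it accumulates volume $1$ in at most $2H_n$ rounds on average. Going backward from $r$, we thus find two good intervals for device $n$ with expected total length at most $2b+4H_n$. By (\ref{two}), this length bounds $r-\kappa_n^{(r)}$. If the intervals extend past round $0$, that bound is trivial.

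Consequently $\bar\theta=\frac1R\sum_r\theta^{(r)}$ has mean at most $2b+\frac4N\sum_nH_n$. If $r_{\rm st}\le R/2$, Lemma~1 with $x=4\bar\theta$ gives $\phi^{(R)}\ge R/(16\bar\theta)$. Using $e^{-y}\le1-y/2$ on $[0,1]$, the exponential Markov inequality for the volume in $[b,R/2]$ gives $\Pr(r_{\rm st}>R/2)\le\sum_ne^{1-R/(8H_n)}$. Now average (\ref{path}) over the schedule.

(b) By Lemma~2, $P_n(x,t)\to1$ uniformly in $x$ as $t\to\infty$. A long interval therefore contains any prescribed number of contacts with probability close to one. So an interval of length $2b$ is good with probability tending to one as $b\to\infty$, uniformly in its position. By Markov's inequality, $J_b\ge R/(4b)$ with probability tending to one. Lemma~1, Theorem~1 and another application of Markov's inequality finish the proof.

\section{Proof of Lemma 3}\label{aL3}
Let $D(t)$ be the inner sum in (\ref{K}). For $l\ge2$ we have $M(t)/M(lt)\le M(2t)/M(2t\lfloor l/2\rfloor)$. Hence $D(t)\le1+2D(2t)$ and $\K(b)\le3\K(2b)$.

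\emph{Covered intervals.} Label an interval $(x,y]\subseteq(0,R]$ by $(t,l)$, where $t$ is a power of two, $t\le y-x<2t$ and $(l-1)t\le x<lt$. Then $l\le R/t$, and disjoint intervals have different labels. An interval with label $(t,l)$ lies in $((l-1)t,(l+2)t]$. By Lemma~2,
\begin{equation}
P_n((l-1)t,3t)\le6m_n(t)/m_n(lt),\label{window}
\end{equation}
which is trivial for $l=1$. Multiplying over devices and summing over labels gives $\E I_b\le6^N\K(b/2)\le C\K(b)$.

\emph{Good intervals.} Let $b\ge h$. Consider a dyadic interval $(x,x+t]$ with $x=(l-1)t$ and $t=8t'\ge8b$. Both of its halves are good for device $n$ if the following occur in turn:
\begin{enumerate}
\item a contact in $(x+t',x+2t']$;
\item volume at least $1$ in the $t'$ rounds after the first such contact;
\item a contact in $(x+5t',x+6t']$;
\item volume at least $1$ in the $t'$ rounds after the first such contact.
\end{enumerate}
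By Lemma~2, the first event has probability at least $\gamma m_n(t)/(8m_n(lt))$. The second and fourth have conditional probability at least $1/10$. Given the first event, the age in round $x+5t'$ is at most $4t'$. From age $4t'$, the probability of no contact in $4t'$ rounds is at most $1-\gamma$, and the first quarter of these rounds has the largest hazard rates. The third event therefore has conditional probability at least $1-(1-\gamma)^{1/4}\ge\gamma/4$. By independence, both halves are good with probability at least $cM(t)/M(lt)$.

An interval containing a good interval is good. The good dyadic intervals in $(0,R]$ thus form a binary forest. Its leaves are disjoint and are at least as numerous as its nodes with two children. Hence $\E J_b\ge c(\K(8b)-1)$, and so $1+\E J_b\ge c\K(b)$.

\emph{Lower tail.} Put $S_0=0$, and let $S_{j+1}$ be the first round such that $(S_j,S_{j+1}]$ is good. These are stopping times, and $J_b=\max\{j:S_j\le R\}$. Fix an integer $k\ge1$ and let $q=\Pr(J_b<k)=\Pr(S_k>R)$. At round $0$ all ages are zero. By the monotone coupling, $S_{(i+1)k}-S_{ik}>R$ therefore has probability at least $q$, conditionally on the past at $S_{ik}$. It follows that $\Pr(J_b\ge ik)\le(1-q)^i$. Summing gives $q(1+\E J_b)\le k$. Take $k=\lfloor y\rfloor$; the case $y<1$ is trivial.

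\section{Hard Instances}\label{aH}
Constants in this appendix are absolute. Fix $T\ge1$, and put $d=\lfloor s/2\rfloor$ and $d'=\lfloor s/(2T)\rfloor$. Ignoring unused coordinates, write $\bs w=(\bs x,\bs y_1,\dots,\bs y_T)$ with $\bs x\in\mathbb R^d$ and $\bs y_j\in\mathbb R^{d'}$. Set $\bs w_{[2j-1]}=\bs x$ and $\bs w_{[2j]}=\bs y_j$. Each index $i\le2T$ has a \emph{key} $\bs v_i$ and a \emph{hint} $\bs q_i$ in the space of $\bs w_{[i]}$. Reaching one key will reveal the hint for the next. The large block $\bs x$ is reused so that every odd key takes order $s$ bits to describe.

Fix three smooth functions on $[0,\infty)$:
\begin{itemize}
\item $\psi$ is non-increasing, equals $1$ on $[0,1/8]$ and vanishes on $[1/4,\infty)$;
\item $\chi$ is non-increasing, equals $1$ near $0$, vanishes on $[1/2,\infty)$, and has $\chi'\le-1$ on $[1/8,1/4]$;
\item $\varrho(r)=r$ on $[0,2]$, $0\le\varrho'\le1$, and $\varrho=3$ on $[4,\infty)$.
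\end{itemize}
Let $\omega(\bs y)=\int_0^{\|\bs y\|}\varrho$ and $\pi=\nabla\omega$. Then $\|\pi\|\le3$, $\pi$ is $1$-Lipschitz, and its second derivative is bounded independently of the dimension. The \emph{bumps} of key $i$ are $\psi_i=\psi(\|\bs w_{[i]}-\bs v_i\|)$ and $\chi_i=\chi(\|\bs w_{[i]}-\bs v_i\|)$. With $\psi_0=1$ and a constant $\Gamma$ fixed below, define
\begin{gather*}
W_j=(1-\psi_{2j})\prod_{l<j}\psi_{2l},\qquad \Psi_{\bs q}=\sum_{j=1}^TW_j\sum_{i=2j-1}^{2j}\psi_{i-1}\big(4+\langle\bs q_i,\pi(\bs w_{[i]})\rangle\big),\\
\Phi_{\bs q}=\omega(\bs x)+\sum_{j=1}^T\big(\omega(\bs y_j)-\Gamma\chi_{2j}\big)-\Psi_{\bs q}.
\end{gather*}
The function $\Phi_{\bs q}$ is affine in the hints. We write $\Phi_{\bs v}$ when every hint equals its key.

\noindent\textbf{Lemma 4.} \emph{If all $\|\bs q_i\|\le B$, where $B\ge1$, then $\nabla\Phi_{\bs q}$ is $CB$-Lipschitz and has norm at most $C(\sqrt T+B)$. Also $\|\nabla\Phi_{\bs q}-\nabla\Phi_{\bs q'}\|\le C\max_i\|\bs q_i-\bs q_i'\|$. If all $\|\bs v_i\|\le5/4$, then $\Phi_{\bs v}(\bs0)-\inf\Phi_{\bs v}\le CT$, and $\|\nabla\Phi_{\bs v}\|\ge1/8$ wherever $\|\bs y_T-\bs v_{2T}\|>1/8$.}

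\noindent\emph{Proof:} Put $g_l=\psi_{2l}$. Then $W_j$ is the probability that trial $j$ is the first failure among independent trials with success probabilities $g_l$. Differentiate along a unit vector whose $\bs y_l$-block has norm $e_l$. We have $|g_l''|\le Ce_l^2$. Since $1-g_l$ is non-negative with bounded Hessian, $|g_l'|\le Ce_l\sqrt{1-g_l}$. Moreover, for $l<k$,
\[
\sum_j\Big|\frac{\partial W_j}{\partial g_l}\Big|\le2\prod_{i<l}g_i,\qquad\sum_j\Big|\frac{\partial^2W_j}{\partial g_l\partial g_k}\Big|\le2\prod_{i<k,\,i\ne l}g_i.
\]
Let $W_{lk}$ be the probability that the first two failures are $l$ and $k$. By the Cauchy--Schwarz inequality,
\[
\sum_j|W_j'|\le C\sum_le_l\sqrt{W_l}\le C,\qquad\sum_j|W_j''|\le C+C\sum_{l<k}e_le_k\sqrt{W_{lk}}\le C.
\]
So $\Psi_{\bs q}$ and its first two derivatives are bounded by $CB$. The same estimates apply to its linear part in $\bs q$. The other terms of $\Phi_{\bs q}$ act on separate blocks. This proves all claims except the last.

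For the last claim, let $j$ be the first index with $\rho=\|\bs y_j-\bs v_{2j}\|>1/8$. If $\rho\le1/4$, the derivative in the direction $\bs y_j-\bs v_{2j}$ is at least $\Gamma-3-\|\nabla\Psi_{\bs v}\|$. Fix $\Gamma$ so that this is at least $1$. If $\rho>1/4$, then locally, as a function of $(\bs x,\bs y_j)$, we have $W_j=1$ and all other weights vanish. In each of these two blocks, $\Phi_{\bs v}$ then has the form
\[
\bs y\mapsto\omega(\bs y)-\langle\bs v,\pi(\bs y)\rangle-\vartheta(\|\bs y-\bs v\|)+\text{const},
\]
where $\bs v$ is the corresponding key and $\vartheta$ is non-increasing and vanishes on $[1/2,\infty)$. For $\bs x$ this uses $4+\langle\bs v_{2j},\pi(\bs y_j)\rangle>0$. For $\bs y_j$ it requires $\psi_{2j-1}=1$. If $\|\bs y\|<2$, the gradient of this function is $\bs y-\bs v$ times a factor of at least one. Otherwise its norm is at least $2-5/4$. Hence either the $\bs x$-gradient has norm at least $1/8$, or $\psi_{2j-1}=1$ and the $\bs y_j$-gradient has norm at least $1/4$. \hfill$\square$

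Let $n_j\equiv j\pmod N$ run cyclically through the devices. Given a schedule, put $r_0=0$ and define $r_j$ by one of three rules.
\begin{itemize}
\item[(A)] $r_j$ is the first contact of $n_j$ in a round at least $r_{j-1}+b$.
\item[(B)] $r_j$ is the first round such that $n_j$ has volume above $1/(150\bar u)$ in $(r_{j-1},r_j]$.
\item[(C)] For $N\ge8$, $r_j$ is the first round such that at least $N/8$ devices have a contact in $(r_{j-1},r_j]$.
\end{itemize}

\noindent\textbf{Lemma 5.} \emph{Suppose that $\Pr(r_T\le R)\le1/10$ and $s\ge CT\log(2NRT)$. Consider any algorithm, which may know the schedule and must be bit-limited in case (B). There is an instance on which $\|\nabla F(\bs z)\|^2\ge\epsilon^2$ with probability at least $3/4$, where}
\[
\text{(A)}\ \ \epsilon^2=c\min\Big\{\frac{L\Delta}{NT},\frac{\sigma^2}{N^2(b-1)}\Big\},\qquad\text{(B)}\ \ \epsilon^2=\frac{cL\Delta}{NT},\qquad\text{(C)}\ \ \epsilon^2=\frac{cL\Delta}{\sqrt NT}.
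\]
\emph{For $b=1$ the second entry of the minimum is omitted.}

\noindent\emph{Proof:} Call $\mathcal N(\bs0,I/k)$ in $\mathbb R^k$ a unit Gaussian. Its norm exceeds $5/4$ with probability at most $e^{-k/32}$. Bounding the density by its maximum, and the volume of the unit ball by $(2\pi e/k)^{k/2}$, gives
\begin{equation}
\Pr(\|\bs v-\bs y\|\le1/2)\le(e/3)^{k/2}\le e^{-k/25}\label{ball}
\end{equation}
for every fixed $\bs y$ and every Gaussian $\bs v$ with covariance at least $3I/(4k)$.

\emph{Construction.} In (A) and (B), the keys are independent unit Gaussians. Device $n_j$ has hint $N\bs v_{2j-1}$ at index $2j-1$, and device $n_{j+1}$ has hint $N\bs v_{2j}$ at index $2j$. All other hints are zero, and $B=2N$. In (C), take independent unit Gaussian \emph{shares} $\bs\xi_{n,i}$. Put $\bs v_i=N^{-1/2}\sum_n\bs\xi_{n,i}$, give device $n$ the hints $\sqrt N\bs\xi_{n,i}$, and let $B=2\sqrt N$.

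With $\bs q(n)$ denoting the hints of device $n$, set
\[
F_n(\bs w)=8\epsilon\ell\,\Phi_{\bs q(n)}(\bs w/\ell),\qquad\ell=CB\epsilon/L.
\]
In every case the hints average to the keys, so $F(\bs w)=8\epsilon\ell\,\Phi_{\bs v}(\bs w/\ell)$. With probability at least $0.99$, all keys and shares have norm at most $5/4$. Lemma~4 then gives Assumption~1, because $\epsilon^2\le cL\Delta/(BT)$. It also gives $\|\nabla F_n\|^2\le CNL\Delta$.

Gradients are exact in (B) and (C). In (A), each query of $n_j$ uses the hint $N(\bs v_{2j-1}+\sqrt{3(b-1)}\,\bs\zeta_j)$ at index $2j-1$, with a fresh unit Gaussian $\bs\zeta_j$ for each such $j$. The answer is unbiased. By Lemma~4, its variance is at most $C\epsilon^2N^2(b-1)\E\max_j\|\bs\zeta_j\|^2\le\sigma^2$.

\emph{A modified run.} Fix the coins of the algorithm and a schedule with $r_T>R$. Phase $j$ consists of the rounds $(r_{j-1},r_j]$. In phase $j$, call a query \emph{exempt} if it is made by $n_j$ in case (B), or by $n_j$ in a round at least $r_{j-1}+b$ in case (A). No query is exempt in (C). Modify the answers in phase $j$ by replacing the bumps of all keys $i\ge2j$ by zero. For non-exempt queries, also remove the bump of key $2j-1$.

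Say that $\bs w$ \emph{touches} key $i$ if $\|\bs w_{[i]}/\ell-\bs v_i\|\le1/2$. The modified and true runs agree unless some query of the modified run touches a key removed for that query. We bound the probability of this event.

Device $n_j$ has zero hint at index $2j$ in (A) and (B). So in all cases the modified run through phase $j$ is independent of the keys and hints with index at least $2j$. By (\ref{ball}), a query touches a given such key with probability at most $e^{-d'/25}$. The same holds for the output and key $2T$.

It remains to consider a non-exempt query in phase $j$ and the key $\bs v=\bs v_{2j-1}$. Condition on all keys, hints and noise of smaller index, which determine the earlier phases.
\begin{itemize}
\item[(A)] Exempt answers are first uploaded in round $r_j$, after all queries of the phase. Thus the query depends on $\bs v$ only through $b-1$ noisy hints. Given these, $\bs v$ is Gaussian with covariance at least $3I/(4d)$.
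\item[(B)] The query is determined by the bits that $n_j$ uploads in the phase before round $r_j$. There are at most $s/150\le d/50$ of them, so the query lies in a fixed set of at most $2^{d/50}$ points.
\item[(C)] The query depends only on the share of the querying device and the shares of fewer than $N/8$ others. This set of at most $N/4$ devices is fixed by the schedule. Given their shares, $\bs v$ is Gaussian with covariance at least $3I/(4d)$.
\end{itemize}
In each case (\ref{ball}) bounds the probability of touching $\bs v$ by $e^{-d/50}$.

Take a union bound over the $NR$ queries, the output and the $2T$ keys. With probability at least $0.99$, the two runs agree and the output does not touch key $2T$. Lemma~4 then gives $\|\nabla F(\bs z)\|\ge\epsilon$. Including the randomness of the schedule, the instance is valid and this inequality holds with probability at least $0.88$. By averaging, some fixed valid instance has the claimed property. \hfill$\square$

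\section{Proof of Theorem 2}\label{aT2}
(a) Since $b\ge b^*$, we have $\sigma^2/(Nb)\le L\Delta/\K(b)$. By Lemma~1 and Theorem~1, the expected squared gradient norm given the schedule is at most
\[
\frac{24L\Delta}{J_b+1}+\frac{2L\Delta}{\K(b)}.
\]
By Lemma~3, $J_b+1\ge cp\K(b)$ except with probability $p/2$. Markov's inequality gives the first claim. The second follows from
\[
\E\frac1{J_b+1}\le\int_0^1\min\Big\{1,\frac C{x\K(b)}\Big\}\,dx\le\frac{C\log(2\K(b))}{\K(b)}.
\]

(b) Use rule (A) with $b=b^*$. Any $N$ consecutive phases form a covered interval of length at least $b^*$. So $r_T\le R$ implies $I_{b^*}\ge\lfloor T/N\rfloor$. By Lemma~3, this has probability at most $1/10$ for $T=\lceil C\K(b^*)\rceil$. If $b^*>1$, minimality gives
\[
\frac{2\sigma^2}{Nb^*}>\frac{L\Delta}{\K(b^*/2)}\ge\frac{L\Delta}{3\K(b^*)}.
\]
Lemma~5 now proves the claim. Its dimension condition holds because $\K\le1+2R$.

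(c) Use rule (B) and group the phases into blocks of $N$. Each block is a covered interval in which every device has volume above $1/(150\bar u)$. By Lemma~3, the expected number of blocks in $(0,R]$ of length at least $h$ is at most $C\K(h)$.

Let $t$ be the power of two in $[h,2h)$. Each shorter block lies in a window $((l-1)t,(l+1)t]$ with $1\le l\le R/t+1$. Since $h\ge3$ is minimal, some device $n$ has $\alpha_n(h-1)<3m_n(h-1)$, and hence $\alpha_nt\le9m_n(t)$. Given that a window is covered, Lemma~2 and independence bound the expected volume of this device in it by $4\alpha_nt/m_n(2t)\le36$. The window then contains at most $5400\bar u$ blocks on average. By (\ref{window}), the expected number of covered windows is at most $C\K(h)$. Thus $\Pr(r_T\le R)\le1/10$ for $T=\lceil C\bar u\K(h)\rceil$, and Lemma~5 applies.

\section{Proof of Theorem 3}\label{aT3}
\emph{Lower bound.} By (\ref{mh}), $m_n(t)/m_n(lt)\le C_al^{a-1}$ for all $t,l\ge1$. For the finitely many $N$ with $1<N(1-a)<16$, this gives $\K(1)\le C_a\log R$. Theorem~2(b) with exact gradients proves the claim for these $N$.

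For $N\ge16/(1-a)$, use rule (C) and label the phases in $(0,R]$ as in Appendix~\ref{aL3}. By (\ref{window}) and a union bound over sets of devices, the label $(t,l)$ occurs with probability at most
\[
\min\big\{1,(2^8C_al^{a-1})^{N/8}\big\}\le C_a'\,l^{-2}.
\]
The expected number of phases in $(0,R]$ is therefore at most $C_a\log R$. Apply Lemma~5 with $T=\lceil10C_a\log R\rceil$.

\emph{Upper bound.} At round $\tau=\tau_{j-1}$, every age is at most $\tau$. For large $R$ we have $\tau\ge\lambda_0$, and the first half of the window has at least $\tau/(3\sqrt N)$ rounds. Hence
\[
P\ge1-\big(1+1/(6\sqrt N)\big)^{-a}\ge p.
\]
Given the past, the selections are thus independent Bernoulli$(p)$ variables.

After a device finishes sampling, its age is at most $2b$. With probability $1-O(R^{-a/8})$, its next contact comes within $R^{3/8}$ rounds, the following $\lceil\log^2R\rceil$ gaps are each at most $R^{3/8}$, and these contacts have volume at least $1$. The upload then takes $o(\sqrt R)$ rounds and meets its deadline. There are $O(\log R)$ uploads for fixed $N$. With probability tending to one, Algorithm~2 therefore agrees with the version in which all uploads succeed. We analyze that version.

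Let $\bs e_n^j=\bs g_n^j-\nabla F_n(\bs w_j)$. Then $\bs x_n^j=\nabla F_n(\bs w_j)-\nabla F_n(\bs w_{j-1})-\frac p2\bs e_n^{j-1}$. Given the past, the $\bs e_n^j$ are independent, with means $(1-\frac p2)\bs e_n^{j-1}$ and variances at most $(\|\bs x_n^j\|^2+2\sigma^2/b)/p$. Let bars denote averages over devices, and put
\[
X_j=\frac1N\sum_n\E\|\bs e_n^j\|^2,\qquad Y_j=\E\|\bar{\bs e}^j\|^2,\qquad B_j=\frac2p\Big(L^2\eta^2\E\|\bar{\bs g}^{j-1}\|^2+\frac{\sigma^2}b\Big).
\]
We obtain
\[
X_j\le(1-\tfrac p4)X_{j-1}+B_j,\qquad Y_j\le(1-\tfrac p2)Y_{j-1}+\frac1N\big(B_j+\tfrac p2X_{j-1}\big).
\]
Since $X_0\le\sigma^2/b$ and $Y_0\le\sigma^2/(Nb)$, summation gives
\[
\sum_{j=0}^JY_j\le\frac6{Np}\Big(\frac{\sigma^2}b+\sum_{j=1}^JB_j\Big)\le\frac{12}{25}\sum_{j<J}\E\|\bar{\bs g}^j\|^2+\frac{C_aJ\sigma^2}b.
\]
As $12/25\le1-L\eta$, summing (\ref{descent}) yields $\E\|\nabla F(\bs z)\|^2\le2\Delta/(\eta J)+C_a\sigma^2/b$. Finally, $J\ge\frac13\sqrt N\log R$ for large $R$, and $b\ge R^{1/4}$. Markov's inequality gives the bound on the median.

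\end{document}
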